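\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{theorem*}{Theorem}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Gibbs}{\mathfrak{G}}
\newcommand{\push}{\,\sharp\,}
\newcommand{\dd}{\,\mathrm{d}}

\title{Conjugate Moment Measures without Optimal Transport:\\
A Short Existence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One convex potential $w$ specifies both a log-concave noise distribution,
proportional to $e^{-w}$, and a map $\nabla w^*$ that acts on this noise.
\citet{vbc} showed that every absolutely continuous probability measure on a
compact convex set is generated by such a pair. Their proof applies Schauder's
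theorem to an operator that solves an optimal transport problem, and so it
rests on the existence, uniqueness and stability of Brenier potentials. We give
a proof of about one page that uses none of these results. We study the
explicit map that sends $w$ to the measure it generates. This map reaches every
finitely supported measure by Brouwer's theorem on a simplex, and then every
measure by compactness. The argument also shows that absolute continuity is
unnecessary.
\end{abstract}

\section{Introduction}
Representing a probability measure by a single convex function is a theme
shared by convex geometry and, more recently, generative modeling. The model
result is the moment measure theorem of \citet{cek}, which \citet{san16}
revisited through optimal transport (OT). It writes any centered probability
measure that is not carried by a hyperplane as $\nabla u\push\Gibbs_u$. Here
$u$ is convex, $\Gibbs_u$ is the probability measure with density proportional
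to $e^{-u}$, and $\sharp$ denotes pushforward.

\textbf{The conjugate factorization.}
\citet{vbc} replace the gradient of the potential by that of its convex
conjugate. Their Theorem~1 states that, for an absolutely continuous
probability measure $\rho$ supported on a compact convex subset of $\Reals^d$,
some convex $w:\Reals^d\to\Reals\cup\{+\infty\}$ satisfies
\begin{equation}\label{eq:cmm}
\rho=\nabla w^*\push\Gibbs_w .
\end{equation}
Their proof is the only one we know of. It fixes $\rho$ and finds $w$ as a
fixed point of an OT operator on a space of functions.

\textbf{Varying the target.}
We let $\rho$ vary, and ask which measures the right-hand side of
\eqref{eq:cmm} can produce. That expression is explicit in $w$, so studying it
requires no transport problem to be solved. On a compact family of potentials
its range is closed, and it suffices to reach finitely supported measures.

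\textbf{Our Contributions.}
\begin{itemize}
\item After fixing notation in \S\ref{sec:background}, we list in
\S\ref{sec:original} the results on which the original proof depends.
\item We state in \S\ref{sec:main} the factorization \eqref{eq:cmm} for
\emph{every} probability measure on a convex body. The complete proof, in
Appendix~\ref{app:proof}, combines two short lemmas. Beyond basic measure
theory, it uses only Brouwer's theorem, the Arzel\`a--Ascoli theorem and the
almost everywhere differentiability of convex functions.
\item We check in \S\ref{sec:reverse} that, for absolutely continuous $\rho$,
our potential also satisfies $\nabla w\push\rho=\Gibbs_w$, as the original one
does.
\end{itemize}

\section{Background}\label{sec:background}
\paragraph{Conjugate Moment Measures.}
Throughout, $\Omega\subset\Reals^d$ is a compact convex set of positive
Lebesgue measure, and $R:=\max_{x\in\Omega}\|x\|$. We write
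$\mathscr{C}(\Omega)$ for the continuous functions on $\Omega$, with uniform
convergence, and $\mathcal{P}(\Omega)$ for the Borel probability measures on
$\Omega$, with weak convergence. As in \citet[Appendix~A.1]{vbc}, a potential
$w\in\mathscr{C}(\Omega)$ is extended by $+\infty$ outside $\Omega$. Its Gibbs
measure and its conjugate are then
\[
\Gibbs_w(\mathrm{d}y)
=\frac{\mathbf{1}_\Omega(y)\,e^{-w(y)}\dd y}{\int_\Omega e^{-w(z)}\dd z},
\qquad
w^*(y)=\max_{x\in\Omega}\,\{\langle x,y\rangle-w(x)\}.
\]
The function $w^*$ is finite and convex on $\Reals^d$, and is therefore
differentiable almost everywhere \citep[Theorem~25.5]{rock}. At each point $y$
of differentiability, we have the familiar envelope identity
\begin{equation}\label{eq:argmax}
\operatorname*{arg\,max}_{x\in\Omega}\,\{\langle x,y\rangle-w(x)\}
=\{\nabla w^*(y)\}.
\end{equation}
Indeed, a maximizer exists, and for any maximizer $x$ the function
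$z\mapsto w^*(z)-\langle x,z\rangle$ attains its minimum $-w(x)$ at $z=y$, so
its gradient vanishes there. In particular $\nabla w^*$ takes its values in
$\Omega$, and we can define the conjugate moment measure of $w$,
\[
M(w):=\nabla w^*\push\Gibbs_w\in\mathcal{P}(\Omega).
\]
Adding a constant to $w$ does not change $M(w)$.

\paragraph{Semi-Discrete Methods.}
Solving a problem for finitely supported data and then passing to the limit is
the classical approach of Minkowski and Alexandrov
\citep[see][\S8.2]{schneider}. \citet{br} use such approximations to compute
ordinary moment potentials. For a \emph{fixed} density, the discrete problem is
to find a power diagram whose cells have prescribed masses \citep{aha}. The
argument closest to our discrete step is that of
\citet[Theorem~5.1 and Remark~5.3]{pafb}. They show that the map from weights
to masses is injective up to constants, and deduce from a degree computation
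that it is onto. In our problem the density moves with the weights. We use no
injectivity, only the classical fact that a continuous self-map of a simplex is
onto if it sends each face into itself. We include a proof of this fact, which
uses the fixed-point map of \citet{nash}.

\section{From Finitely Supported Measures to \textit{All} Measures}
We first describe what the original proof needs, and then explain why working
with $M$ needs less.

\subsection{Ingredients of the Original Proof}\label{sec:original}
\citet{vbc} send a potential $v$ to the Brenier potential from $\rho$ to
$\Gibbs_v$. Defining this operator takes the theorem of \citet{brenier} and the
uniqueness of the normalized potential, which is where absolute continuity
enters. Its continuity comes from the stability theorem for Kantorovich
potentials \citep[Theorem~1.52]{san15}. Schauder's theorem then gives $w$ with
$\nabla w\push\rho=\Gibbs_w$, and $\nabla w$ must still be inverted to reach
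\eqref{eq:cmm}. Table~\ref{tab:compare} shows what remains of these steps in
our proof.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Step & \citet{vbc} & This paper\\
\midrule
Defining the map & Brenier's theorem, with uniqueness & explicit formula\\
Continuity & stability of Kantorovich potentials & dominated convergence\\
Fixed point & Schauder, in $\mathscr{C}(\Omega)$ & Brouwer, in a simplex\\
Inverting $\nabla w$ & appeal to strict convexity & not needed\\
Compactness & Arzel\`a--Ascoli & Arzel\`a--Ascoli\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab:compare}
\end{table}

\subsection{The Factorization for Arbitrary Measures}\label{sec:main}
\begin{theorem}\label{thm:main}
For every $\rho\in\mathcal{P}(\Omega)$ there is a convex function $w$,
$R$-Lipschitz on $\Omega$ and equal to $+\infty$ elsewhere, such that
$\rho=\nabla w^*\push\Gibbs_w$.
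\end{theorem}
A set that carries an absolutely continuous probability measure has positive
Lebesgue measure. Hence Theorem~\ref{thm:main} contains Theorem~1 of
\citet{vbc}.

The proof is given in Appendix~\ref{app:proof}, and its idea is as follows.
Given atoms $x_1,\dots,x_n$ and a probability vector $\lambda$, assign each
$y\in\Omega$ to the atom with the largest score
$\lambda_ie^{\langle x_i,y\rangle}$. Almost everywhere, this assignment is
$\nabla w_\lambda^*$ for an explicit convex potential $w_\lambda$. An atom with
$\lambda_i=0$ never wins, so it receives no mass, \emph{however the Gibbs
measure depends on $\lambda$}. The map from $\lambda$ to the masses of
$M(w_\lambda)$ thus sends each face of the simplex into itself, and is onto.
All these potentials are $R$-Lipschitz, whatever the number of atoms, so we can
pass to the limit.

\subsection{The Reverse Transport Identity}\label{sec:reverse}
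The identity from which \citet{vbc} start follows from \eqref{eq:cmm}. It plays
no role in the proof of Theorem~\ref{thm:main}.
\begin{proposition}
If $\rho$ is absolutely continuous, the potential of Theorem~\ref{thm:main}
satisfies $\nabla w\push\rho=\Gibbs_w$.
\end{proposition}
\begin{proof}
Let $D$ be the set of interior points of $\Omega$ at which $w$ is
differentiable. Since $\Omega$ and $w$ are convex, $\Omega\setminus D$ is
Lebesgue-null, so $\rho(D)=1$. By \eqref{eq:cmm}, for $\Gibbs_w$-almost every
$y$ the maximizer $\nabla w^*(y)$ in \eqref{eq:argmax} lies in $D$. The
first-order condition at this maximizer reads $\nabla w(\nabla w^*(y))=y$.
Hence $\nabla w\push\rho=(\nabla w\circ\nabla w^*)\push\Gibbs_w=\Gibbs_w$.
\end{proof}

\section{Conclusion}
The conjugate moment measure factorization of \citet{vbc} follows from the
continuity of an explicit map and from Brouwer's theorem. It needs no OT theory
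and no regularity of the target, so it also covers empirical measures and
measures on lower-dimensional subsets of $\Omega$. Like the original proof, ours
establishes existence only. It does not address uniqueness, unbounded supports
or the convergence of algorithms that estimate $w$.

\appendix
\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}
We use identity \eqref{eq:argmax} and two textbook theorems. Let
$\Delta:=\{\lambda\in[0,1]^n:\sum_i\lambda_i=1\}$.

\begin{theorem*}[Brouwer]
Every continuous map $\Delta\to\Delta$ has a fixed point.
\end{theorem*}

\begin{theorem*}[Arzel\`a--Ascoli]
Every uniformly bounded sequence of $R$-Lipschitz functions on $\Omega$ has a
uniformly convergent subsequence.
\end{theorem*}

Theorem~\ref{thm:main} follows from two lemmas, which are proved below.

\begin{lemma}\label{lem:continuity}
If $w_k\to w$ in $\mathscr{C}(\Omega)$, then $M(w_k)\to M(w)$ weakly.
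\end{lemma}

\begin{lemma}\label{lem:finite}
Every finitely supported measure in $\mathcal{P}(\Omega)$ equals $M(w)$ for
some convex $R$-Lipschitz function $w$ on $\Omega$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Partition $\Omega$ into finitely many Borel sets of diameter at most $1/k$, and
move the $\rho$-mass of each set to one of its points. The resulting measures
$\rho_k$ converge weakly to $\rho$. By Lemma~\ref{lem:finite}, $\rho_k=M(w_k)$
with $w_k$ convex and $R$-Lipschitz. After subtracting $\min_\Omega w_k$, we
have $0\le w_k\le 2R^2$ on $\Omega$. By the Arzel\`a--Ascoli theorem, a
subsequence converges uniformly to some $w$, which is again convex and
$R$-Lipschitz. Lemma~\ref{lem:continuity} gives $M(w)=\rho$. Since $\Omega$ is
convex, $w$ remains convex when extended by $+\infty$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:continuity}}
For almost every $y$, the function $w^*$ and all the functions $w_k^*$ are
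differentiable at $y$. Fix such a $y$. By \eqref{eq:argmax}, the point
$\nabla w_k^*(y)$ maximizes $\langle\cdot,y\rangle-w_k$ on $\Omega$. Since
$w_k\to w$ uniformly, every cluster point of this sequence maximizes
$\langle\cdot,y\rangle-w$, and so equals $\nabla w^*(y)$ by \eqref{eq:argmax}.
As $\Omega$ is compact, $\nabla w_k^*(y)\to\nabla w^*(y)$. Dominated
convergence now gives, for each $g\in\mathscr{C}(\Omega)$,
\[
\int_\Omega g(\nabla w_k^*(y))\,e^{-w_k(y)}\dd y
\;\longrightarrow\;
\int_\Omega g(\nabla w^*(y))\,e^{-w(y)}\dd y .
\]
Dividing by the same relation for $g=1$ yields
$\int g\dd M(w_k)\to\int g\dd M(w)$. \qed

\subsubsection{Proof of Lemma~\ref{lem:finite}}
Write the measure as $\sum_{i=1}^np_i\delta_{x_i}$, with $p\in\Delta$ and
distinct points $x_i\in\Omega$.

\paragraph{A simplex of potentials.}
For $\lambda\in\Delta$ and $x,y\in\Omega$, set
\[
\varphi_\lambda(y):=\ln\max_{1\le i\le n}\lambda_ie^{\langle x_i,y\rangle},
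\qquad
w_\lambda(x):=\max_{y\in\Omega}\,\{\langle x,y\rangle-\varphi_\lambda(y)\}.
\]
The argument of the logarithm is positive, so
$(\lambda,y)\mapsto\varphi_\lambda(y)$ is uniformly continuous on the compact
set $\Delta\times\Omega$. Hence $\lambda\mapsto w_\lambda$ is continuous from
$\Delta$ to $\mathscr{C}(\Omega)$. Each $w_\lambda$ is convex and
$R$-Lipschitz, being a maximum of affine functions with slopes in $\Omega$.

\paragraph{Atoms of weight zero receive no mass.}
Let $y\in\Omega$, and let $i$ attain the maximum in $\varphi_\lambda(y)$, so
that $\lambda_i>0$. From
$\varphi_\lambda\ge\langle x_i,\cdot\rangle+\ln\lambda_i$ we get
$w_\lambda(x_i)\le-\ln\lambda_i$. For every $x\in\Omega$, therefore,
\[
\langle x,y\rangle-w_\lambda(x)\;\le\;\varphi_\lambda(y)
\;=\;\langle x_i,y\rangle+\ln\lambda_i
\;\le\;\langle x_i,y\rangle-w_\lambda(x_i).
\]
By \eqref{eq:argmax}, $\nabla w_\lambda^*(y)=x_i$ whenever this gradient
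exists. Thus, for some $m(\lambda)\in\Delta$,
\begin{equation}\label{eq:faces}
M(w_\lambda)=\sum_{i=1}^nm_i(\lambda)\,\delta_{x_i},
\qquad\text{and}\qquad
\lambda_i=0\;\Longrightarrow\;m_i(\lambda)=0 .
\end{equation}
Each $m_i$ is continuous, by Lemma~\ref{lem:continuity} applied with a
continuous test function equal to $1$ at $x_i$ and to $0$ at the other atoms.

\paragraph{The masses $p$ are attained.}
Let $a_i(\lambda):=\max\{p_i-m_i(\lambda),0\}$ be the mass missing at $x_i$,
and let $s(\lambda):=\sum_ia_i(\lambda)$. By Brouwer's theorem, the map
\[
\Delta\to\Delta,\qquad
\lambda\mapsto\frac{\lambda+a(\lambda)}{1+s(\lambda)},
\]
has a fixed point $\lambda$, at which $a(\lambda)=s(\lambda)\,\lambda$. Suppose
that $m(\lambda)\ne p$. Both vectors sum to $1$, so $s(\lambda)>0$ and
$m_j(\lambda)>p_j$ for some $j$. Then $a_j(\lambda)=0$, which forces
$\lambda_j=0$. Now \eqref{eq:faces} gives $m_j(\lambda)=0$, contradicting
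$m_j(\lambda)>p_j\ge0$. Hence $m(\lambda)=p$, that is,
$M(w_\lambda)=\sum_ip_i\delta_{x_i}$. \qed

\end{document}
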